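\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Interchange of Limits\\
for the Tao--Pender Bike Sharing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bike sharing model of Tao and Pender, a fraction $p$ of the riders
consult a smartphone app and pick a station with probability proportional to a
non-negative, non-decreasing function $g$ of its number of bikes. Their main
theorem is an interchange of limits: the mean field limit has a unique
equilibrium, and the stationary empirical measure concentrates there as the
network grows. We give a short, self-contained proof. It rests on one
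observation, checked by telescoping sums: the number of bikes that must be moved
to turn one mean field trajectory into another is strictly decreasing. We assume
that there is at most one mean field state in which no bike can move. This
condition is necessary, and it is automatic if $p<1$ or $g(1)>0$. When $g(0)=0$
the mean field equation has a singularity, where we interpret it as a
differential inclusion. The same proof covers networks with finitely many
station capacities.
\end{abstract}

\section{Introduction}

A bike sharing system fails its riders when stations are empty or full. Apps that
display station inventories can help, because they send demand to the places
where bikes are plentiful. Tao and Pender \cite{TP} measure this effect by adding
customer choice to the finite capacity model of Fricker and Gast \cite{FG}. They
read the long run performance of a large network from the equilibrium of its mean
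field limit. The theorem that justifies this, which we regard as their main
result, says that the limits of large time and of many stations can be taken in
either order \cite[Theorem 2.3, Proposition 4.1 and Theorem 4.3]{TP}.

The difficulty in such a theorem is to exclude oscillations of the mean field
equation. The established tool for bike sharing is a Lyapunov function built from
relative entropy, which comes from Antunes, Fricker, Robert and Tibi \cite{AFRT}
and Tibi \cite{Tibi}. Fricker, Gast and Mohamed \cite{FGM} use it for the model
without customer choice. The argument in \cite{TP} follows this route in separate
stages: Lipschitz and Gronwall estimates for the mean field limit, a fixed point
analysis for the equilibrium, an entropy and Dirichlet form computation, and a
study of the limiting generator and of the boundary of the simplex. Customer
choice creates two gaps in that argument. The formula used for the gradient of
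the Lyapunov function is in general not a gradient (Section~\ref{app:entropy}).
Also, the Lipschitz estimate needs $g(0)>0$, which fails for the choice functions
$\min(x,c)$ and $x^\alpha$ studied there.

In this paper we compare two trajectories directly. We use the proportions of
stations with at least $k$ bikes, as in the load balancing work of Vvedenskaya,
Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mitz}, and we count
the bikes on the road as one more compartment. The guiding principle is
classical: order preserving dynamics that conserve mass do not expand the
$\ell^1$ distance. See Crandall and Tartar \cite{CT} for the principle and
Mierczy\'nski \cite{Mier} for convergence in such systems. The closest uses that
we know are by Como, Lovisari and Savla \cite{CLS} for flow networks and by
Raveh, Margaliot, Sontag and Tuller \cite{RMST} for ribosomes sharing a pool. Our
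contribution is to see that the bike sharing model has this structure despite the
normalized choice probabilities, and that the contraction is strict. The passage
from strict contraction to convergence follows the idea of Edelstein's fixed
point theorem \cite{Edel}. The treatment of the singular drift is in the spirit
of Gast and Gaujal \cite{GG} and Tsitsiklis and Xu \cite{TX}. We use no result
from any of these papers.

\subsection{Main Contributions of Paper}

\begin{itemize}
\item We prove a single contraction inequality (Lemma~\ref{lem:contract}).
Together with a routine compactness lemma, it gives the mean field limit, the
existence, uniqueness and global attraction of the equilibrium, and the
convergence of the stationary laws. The conclusions about the equilibrium need
condition (H) below, which is necessary and holds if $p<1$ or $g(1)>0$.
\item The proof needs no Lipschitz bound on the drift, no fixed point equation
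and no entropy. It therefore also covers $g(0)=0$, once the mean field equation
is given a meaning at its singular points.
\item The same proof gives the interchange of limits for the ratio process with
finitely many capacities, again under (H).
\end{itemize}

\subsection{Organization of Paper}

Section~\ref{sec:model} describes the model and proves the contraction inequality
and the mean field limit. It also records the diffusion limit, which the main
theorem does not use. Section~\ref{sec:steady} proves the interchange of limits,
and Section~\ref{sec:conc} concludes. The Appendix (Section~\ref{sec:app})
contains the two standard martingale arguments and a comment on the entropy
method.

\section{Stochastic Model and Limit Theorems}\label{sec:model}

\subsection{Bike Sharing Model with Customer Choice}

There are $N$ stations of capacity $K$ and $M=M_N$ bikes, where
$M/N\to\gamma\in(0,\infty)$. Customers arrive at rate $\lambda>0$ per station,
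and trips have mean duration one. A fraction $p\in[0,1]$ of the customers are
informed, and they weigh the stations by a non-decreasing function
$g:\{0,\dots,K\}\to[0,\infty)$. The number $X_i$ of bikes at station $i$ changes
as follows:
\begin{align*}
X_i\to X_i+1 &\quad\text{at rate}\quad
 \frac1N\Big(M-\sum_{j}X_j\Big)\mathbf 1\{X_i<K\},\\
X_i\to X_i-1 &\quad\text{at rate}\quad
 \lambda\Big(1-p+p\,\frac{Ng(X_i)}{\sum_j g(X_j)}\Big)\mathbf 1\{X_i>0\}.
\end{align*}
These are the rates of \cite{TP}, where the case $\sum_j g(X_j)=0$ is left
undefined. We set $0/0=0$, so an informed customer never visits a station of
weight zero.

\subsection{Empirical Process and Its Tails}

Let $Y^N_n(t)$ be the proportion of stations with $n$ bikes at time $t$. For a
probability vector $y=(y_0,\dots,y_K)$ we use the notation of
Table~\ref{tab:notation}. The same quantities for a second vector $\tilde y$
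carry a tilde, and the tails of $Y^N$ are written $U^N_k$.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
$u_k=\sum_{n\ge k}y_n$ & Proportion of stations with at least $k$ bikes\\
$z=\gamma-\sum_{k=1}^K u_k$ & Bikes on the road, per station\\
$G=\sum_{n=0}^K g(n)y_n$ & Average weight of a station\\
$S=\{y: z\ge0\}$ & Compact set of feasible states\\
\hline
\end{tabular}
\end{table}

Note that $u_0=1$, $u_{K+1}=0$ and $y_k=u_k-u_{k+1}$. In these coordinates the
mean field equation $\dot y=b(y)$ of \cite{TP} reads
\begin{equation}\label{eq:ode}
\dot u_k=\underbrace{z\,y_{k-1}}_{\text{returns}}
-\underbrace{\lambda(1-p)\,y_k}_{\text{uninformed pickups}}
-\underbrace{\lambda p\,q_k}_{\text{informed pickups}},
\qquad 1\le k\le K,
\end{equation}
with $q_k=g(k)y_k/G$. To allow $G=0$, we call a Lipschitz path
$y:[0,\infty)\to S$ a \emph{solution} if, at almost every time, \eqref{eq:ode}
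holds for some $q_1,\dots,q_K\ge0$ such that
\begin{equation}\label{eq:q}
Gq_k=g(k)y_k,\qquad \sum_{k=1}^K q_k\le1,\qquad q_k=0\ \text{ if }g(k)=0.
\end{equation}
While $G>0$, and so at all times if $g(0)>0$, this is a classical solution of
$\dot y=b(y)$. An \emph{equilibrium} is a constant solution.

Call $y\in S$ \emph{frozen} if $z=0$ and $(1-p+pg(k))y_k=0$ for all $k\ge1$. In
words, every bike is parked where nobody will take it. Our condition is:
\begin{center}
(H)\quad There is at most one frozen state.
\end{center}
If $p<1$ or $g(1)>0$, there is no frozen state, since $\gamma>0$. Every frozen
state is an equilibrium, so (H) is necessary for the equilibrium to be unique. It
can fail: if $p=\gamma=1$ and $g(2)=0$, then $(0,1,0,\dots)$ and
$(\frac12,0,\frac12,0,\dots)$ are both frozen.

\subsection{Mean Field Limit of Empirical Process}

We measure the distance between two states by
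\[
d(y,\tilde y)=\max\Big\{\sum_{k=1}^K(u_k-\tilde u_k)^+,\
\sum_{k=1}^K(\tilde u_k-u_k)^+\Big\}
=\frac12\Big(\sum_{k=1}^K|u_k-\tilde u_k|+|z-\tilde z|\Big).
\]
This metric counts the bikes, per station, that must be moved to turn $y$ into
$\tilde y$. The following lemma is the heart of the paper.

\begin{lemma}[Contraction]\label{lem:contract}
For any two solutions, $V(t)=d(y(t),\tilde y(t))$ is non-increasing. If
\textup{(H)} holds and $V(0)>0$, then $V(t)<V(0)$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $V$ is Lipschitz. Fix $t>0$ such that $V(t)>0$, the functions
$V,y,\tilde y$ are differentiable at $t$, and both solutions satisfy
\eqref{eq:ode} and \eqref{eq:q} there. It suffices to show that $\dot V(t)\le0$,
with strict inequality under (H).

Put $\delta_k=u_k-\tilde u_k$, so that $\delta_0=\delta_{K+1}=0$, and let
$I=\{k:\delta_k(t)>0\}$. After exchanging the two solutions if necessary, we have
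$V(t)=\sum_{k\in I}\delta_k(t)$. Then $I$ is non-empty and
$\tilde z-z=\sum_k\delta_k\ge0$ at time $t$. Since $V\ge\sum_{k\in I}\delta_k$ at
all times, with equality at $t$, the two sides have the same derivative at $t$:
\begin{equation}\label{eq:Vdot}
\dot V=\sum_{k\in I}(zy_{k-1}-\tilde z\tilde y_{k-1})
-\lambda(1-p)\sum_{k\in I}(y_k-\tilde y_k)
-\lambda p\sum_{k\in I}(q_k-\tilde q_k).
\end{equation}
Cut $\{0,\dots,K\}$ into maximal intervals that lie inside $I$ or outside $I$.

\smallskip
\emph{Pickups do not increase $V$.} If $[a,b]$ is one of these intervals and
$j\in[a,b]$, then
\[
\sum_{k=j}^b(y_k-\tilde y_k)=\delta_j-\delta_{b+1}\quad
\begin{cases}\ \ge0&\text{if $[a,b]$ is inside $I$,}\\
\ \le0&\text{if $[a,b]$ is outside $I$.}\end{cases}
\]
Taking $j=a$ shows that the second sum in \eqref{eq:Vdot} is non-negative. On
$[a,b]$, the function $g$ is a non-negative combination of the indicators of the
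intervals $[j,b]$. Hence
\[
A:=\sum_{k\in I}g(k)y_k\ \ge\ \tilde A,\qquad
B:=\sum_{k\notin I}g(k)y_k\ \le\ \tilde B .
\]
If $G$ and $\tilde G$ are positive, it follows that
\[
\sum_{k\in I}q_k=\frac{A}{A+B}\ \ge\ \frac{\tilde A}{\tilde A+\tilde B}
=\sum_{k\in I}\tilde q_k .
\]
If $G>0=\tilde G$, then $B=0$ and the sum on the left equals $1$. If $G=0$, then
every $k\in I$ has $g(k)=0$, because $u_k>0$ and $g(k)u_k\le G$, and so the sum
on the right equals $0$. In all cases the third sum in \eqref{eq:Vdot} is
non-negative.

\smallskip
\emph{Returns decrease $V$.} For each interval $[a,b]$ inside $I$,
\begin{equation}\label{eq:returns}
\sum_{k=a}^b(y_{k-1}-\tilde y_{k-1})=\delta_{a-1}-\delta_b<0 .
\end{equation}
Since $0\le z\le\tilde z$, we obtain
\[
\dot V\le\tilde z\sum_{k\in I}(y_{k-1}-\tilde y_{k-1})\le0,
\]
and the last inequality is strict unless $z=\tilde z=0$. In that case the
non-negative functions $z$ and $\tilde z$ have a minimum at $t$, so their
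derivatives vanish. Summing \eqref{eq:ode} over $k$ then shows that all pickup
terms vanish. Thus $y(t)$ and $\tilde y(t)$ are two distinct frozen states, which
(H) forbids.
\end{proof}

The only other ingredient is a standard compactness statement. Convergence of
processes is in the Skorokhod topology.

\begin{lemma}[Compactness]\label{lem:compact}
For arbitrary initial laws, every subsequence of $(Y^N)$ has a further
subsequence that converges in law to a process whose paths are almost surely
solutions.
\end{lemma}

\begin{proof}
See Section~\ref{app:compact}.
\end{proof}

\begin{theorem}[Functional Law of Large Numbers]\label{thm:lln}
Exactly one solution $t\mapsto\phi_t(y)$ starts from each $y\in S$. If
$Y^N(0)\to y$ in probability, then $\sup_{t\le T}|Y^N(t)-\phi_t(y)|\to0$ in
probability for every $T<\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:contract} gives uniqueness. Every $y\in S$ is a limit of feasible
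initial states, for example those with
$NU^N_k(0)=\lfloor u_k\min(N,M/\gamma)\rfloor$ for $k\ge1$. If $Y^N(0)\to y$ in
probability, then the limits in Lemma~\ref{lem:compact} are solutions starting
from $y$. So this solution exists, and the whole sequence converges to it in law.
As the limit is deterministic and continuous, the convergence holds in
probability, uniformly on $[0,T]$.
\end{proof}

\subsection{Diffusion Limit of Empirical Process}

For completeness we record the fluctuations around the mean field limit. This
result is an instance of Kurtz's classical theory \cite[Chapter 11]{EK}, and
nothing below depends on it. Where $G>0$, write $F(u)$ for the right-hand side of
\eqref{eq:ode}.

\begin{theorem}[Functional Central Limit Theorem]\label{thm:clt}
Let $y$ be a solution with $G>0$ on $[0,T]$, and put $D^N=\sqrt N(U^N-u)$.
Suppose that $\sqrt N(M/N-\gamma)\to\kappa\in\mathbb R$ and
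$D^N(0)\Rightarrow D(0)$. Then $D^N\Rightarrow D$ on $[0,T]$, where
\[
D_k(t)=D_k(0)+\int_0^t\big[(F'(u)D)_k+\kappa y_{k-1}\big]\,ds+W_k(t).
\]
Here $W_1,\dots,W_K$ are continuous centered Gaussian martingales, independent of
each other and of $D(0)$, with
$\langle W_k\rangle_t=\int_0^t[zy_{k-1}+\lambda(1-p)y_k+\lambda pq_k]\,ds$.
\end{theorem}

\begin{proof}
See Section~\ref{app:clt}.
\end{proof}

The fluctuations of $Y^N$ follow by taking differences of tails. Theorem 2.4 of
\cite{TP} assumes only an upper bound on $\sqrt N(M/N-\gamma)$, but the limit
stated there corresponds to $\kappa=0$.

\section{Steady State Analysis}\label{sec:steady}

\subsection{Equilibrium Analysis for Empirical Process}

For fixed $N$, the process $Y^N$ is a finite Markov chain in continuous time, so
its law converges to a stationary law as $t\to\infty$. The main theorem completes
the following diagram, whose top arrow is Theorem~\ref{thm:lln}.
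\[
\xymatrix@C=4em{
Y^N(t)\ar[r]^{N\to\infty}\ar[d]_{t\to\infty}&\phi_t(y)\ar[d]^{t\to\infty}\\
Y^N(\infty)\ar[r]_{N\to\infty}&\bar y}
\]

\begin{theorem}[Interchange of Limits]\label{thm:main}
Let $p\in[0,1]$, let $g$ be non-negative and non-decreasing, and let
$M/N\to\gamma\in(0,\infty)$. Assume \textup{(H)}, which holds in particular if
$p<1$ or $g(1)>0$. Then:
\begin{enumerate}
\item[(i)] There is exactly one equilibrium $\bar y\in S$.
\item[(ii)] Any sequence of stationary laws $\pi^N$ of $Y^N$ converges weakly to
the Dirac mass at $\bar y$.
\item[(iii)] For every $y\in S$, we have $\phi_t(y)\to\bar y$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The laws $\pi^N$ live on a compact simplex. Let $\pi$ be any of their limit
points. Lemma~\ref{lem:compact}, applied to the stationary processes, shows that
$\pi$ is carried by $S$ and is invariant under every $\phi_t$. So if $\eta$ and
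$\tilde\eta$ are independent with law $\pi$, then
\[
\mathbb E\,d(\phi_1(\eta),\phi_1(\tilde\eta))=\mathbb E\,d(\eta,\tilde\eta).
\]
By Lemma~\ref{lem:contract}, this forces $\eta=\tilde\eta$ almost surely. Hence
$\pi$ is the Dirac mass at some point $\bar y$, which is an equilibrium by
invariance. A second equilibrium would stay at a constant positive distance from
$\bar y$, contrary to Lemma~\ref{lem:contract}. This proves (i). It also shows
that $(\pi^N)$ has only one limit point, which proves (ii).

For (iii), the distance $d(\phi_t(y),\bar y)$ decreases to some $r\ge0$. Choose
$t_n\to\infty$ such that $\phi_{t_n}(y)$ converges, say to $x$. Since $\phi_1$ is
non-expansive, $\phi_{t_n+1}(y)\to\phi_1(x)$. Therefore
$d(\phi_1(x),\bar y)=r=d(x,\bar y)$, and Lemma~\ref{lem:contract} gives $r=0$.
\end{proof}

The product formula for $\bar y$ is now immediate. Suppose that $p<1$ or
$g(1)>0$, and that $\bar G>0$. Setting \eqref{eq:ode} to zero gives
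\begin{equation}\label{eq:product}
\bar y_n=\bar y_0\prod_{k=1}^n\rho_k(\bar y),\qquad
\rho_k(y)=\frac{z}{\lambda\,(1-p+p\,g(k)/G)} .
\end{equation}
This is the formula of \cite[Proposition 4.1]{TP}, with the argument of $g$
corrected by one.

The condition $\bar G>0$ is automatic if $g(0)>0$. If $g(0)=0<g(1)$, as for
$\min(x,c)$ and $x^\alpha$ with $c,\alpha>0$, then $G$ vanishes only at
$(1,0,\dots,0)$. By \eqref{eq:ode} and \eqref{eq:q}, that state is an equilibrium
exactly when $\gamma=\lambda pq_1$ for some $q_1\in[0,1]$. So \eqref{eq:product}
holds if $\gamma>\lambda p$. If $\gamma\le\lambda p$, the stationary proportion
of empty stations tends to one, and the classical equation has no equilibrium in
$S$. This is why solutions must be defined at $G=0$.

\subsection{Equilibrium Analysis for Ratio Process}

Now let the capacities take values in a finite set $\mathcal K$ of positive
integers with maximum $K_{\max}$. Suppose that $N_c$ stations have capacity $c$,
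where $N_c/N\to w_c$. Let $Y^N_{c,n}$ be the proportion of all stations that have
capacity $c$ and hold $n$ bikes. The ratio process of \cite{TP} is $R^N=LY^N$,
where $L$ is the linear map
\[
(Ly)_j=\sum_{c\in\mathcal K}\sum_{n=0}^c y_{c,n}\,
\mathbf 1\{\lfloor nK_{\max}/c\rfloor=j\},\qquad 0\le j\le K_{\max}.
\]
Put $u_{c,k}=\sum_{n\ge k}y_{c,n}$, $z=\gamma-\sum_c\sum_{k=1}^c u_{c,k}$ and
$G=\sum_{c,n}g(n)y_{c,n}$. Let $S$ be the set of probability vectors with $z\ge0$
and $u_{c,0}=w_c$ for all $c$. Define solutions, frozen states and $d$ as before,
with the index $k$ replaced by $(c,k)$.

\begin{theorem}\label{thm:ratio}
Theorems~\ref{thm:lln} and~\ref{thm:main} hold for this network. In particular,
under \textup{(H)}, the mean field limit $L\phi_t(y)$ of the ratio process tends
to $L\bar y$ for every $y\in S$, and the stationary laws of $R^N$ converge weakly
to the Dirac mass at $L\bar y$.
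\end{theorem}

\begin{proof}
In Lemma~\ref{lem:contract}, cut each set $\{c\}\times\{0,\dots,c\}$ into
intervals separately. Since $\delta_{c,0}=\delta_{c,c+1}=0$, the telescoping sums
have the same signs as before, and we add them over $c$. In
Theorem~\ref{thm:lln}, use the initial states
$NU^N_{c,k}(0)=\min\{N_c,\lfloor u_{c,k}\min(N,M/\gamma)\rfloor\}$. All other
steps change only in their indices. The statements about $R^N$ follow because $L$
is continuous.
\end{proof}

\section{Conclusion}\label{sec:conc}

The interchange of limits has a simple cause. Pickups never increase the distance
between two copies of the mean field system, and returns strictly decrease it as
long as some bikes are on the road.

The argument depends little on the return rule. In the two-choice model of
\cite[Section 4]{FG}, the return term in \eqref{eq:ode} is $z(u_{k-1}^2-u_k^2)$.
The telescoping sum \eqref{eq:returns} becomes
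$(u_{a-1}^2-\tilde u_{a-1}^2)-(u_b^2-\tilde u_b^2)$, which is still negative, and
the return rates remain bounded and continuous. So the proof of
Theorem~\ref{thm:main} applies to that model too; the convergence of its
stationary laws was left aside in \cite{FG}. We have not addressed rates of
convergence, the fluctuations of the ratio process, or the interchange of limits
on the diffusion scale proposed in \cite{TP}.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

Let $Z^N=M/N-\sum_{k=1}^KU^N_k\ge0$ and $q^N_k=g(k)Y^N_k/G(Y^N)$, with $0/0=0$,
and put $Q^N_k(t)=\int_0^tq^N_k\,ds$. The tail $U^N_k$ jumps by $1/N$ at rate
$NZ^NY^N_{k-1}$, and by $-1/N$ at rate $N\lambda((1-p)Y^N_k+pq^N_k)$. Hence
\begin{equation}\label{eq:mart}
U^N_k(t)=U^N_k(0)+\int_0^t\big[Z^NY^N_{k-1}-\lambda(1-p)Y^N_k\big]\,ds
-\lambda p\,Q^N_k(t)+\xi^N_k(t),
\end{equation}
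where $\xi^N_k$ is a martingale with
\begin{equation}\label{eq:bracket}
\langle\xi^N_k\rangle_t
=\frac1N\int_0^t\big[Z^NY^N_{k-1}+\lambda(1-p)Y^N_k+\lambda pq^N_k\big]\,ds
\le\frac{(M/N+\lambda)\,t}{N}.
\end{equation}
By Doob's inequality, $\xi^N\to0$ in probability, locally uniformly. The paths of
$(U^N-\xi^N,Q^N)$ have bounded initial values and a common Lipschitz constant, so
their laws are tight by the Arzel\`a--Ascoli theorem. Passing to a further
subsequence and using Skorokhod's representation, we may assume that
$(U^N,Q^N,\xi^N)\to(u,Q,0)$ almost surely, locally uniformly.

The limit is Lipschitz, and the corresponding path $y$ lies in $S$. Taking limits
in \eqref{eq:mart} gives \eqref{eq:ode} almost everywhere, with $q=\dot Q$. The
conditions $q_k\ge0$, $\sum_kq_k\le1$, and $q_k=0$ if $g(k)=0$, are closed
conditions on the increments of $Q$, so they are inherited from $Q^N$. On any
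compact time interval where $G>0$, we have $q^N_k\to g(k)y_k/G$ uniformly, so
$Gq_k=g(k)y_k$ almost everywhere on it. Where $G=0$, both sides of this identity
vanish. Thus \eqref{eq:q} holds and $y$ is a solution. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We use the martingale central limit theorem \cite[Theorem 7.1.4]{EK} in the
following form. Suppose that vector martingales start at zero, that their jumps
are bounded by constants tending to zero, and that their brackets are continuous
and converge in probability to deterministic continuous functions. Then they
converge in law to the continuous Gaussian martingale with the limiting brackets.

The jumps of $\sqrt N\xi^N$ have size $N^{-1/2}$. Its cross brackets vanish,
since each transition changes only one tail. Its diagonal brackets converge to
those of $W$, by \eqref{eq:bracket} and Theorem~\ref{thm:lln}. So
$\sqrt N\xi^N\Rightarrow W$. This holds for every deterministic sequence of
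initial states tending to $y(0)$. Conditioning on $Y^N(0)$ therefore gives
$(D^N(0),\sqrt N\xi^N)\Rightarrow(D(0),W)$ with independent components.

With probability tending to one, $U^N$ stays in a tube around $u$ on which $F$ is
smooth. On this event, \eqref{eq:mart} gives
\[
D^N_k(t)=D^N_k(0)
+\int_0^t\big[(J^ND^N)_k+\sqrt N(M/N-\gamma)Y^N_{k-1}\big]\,ds
+\sqrt N\xi^N_k(t),
\]
where $J^N=\int_0^1F'(u+\tau(U^N-u))\,d\tau$ tends to $F'(u)$ in probability,
uniformly on $[0,T]$. By Gronwall's inequality, the solution of a linear integral
equation depends continuously, in the uniform norm, on its coefficients and its
forcing term. The continuous mapping theorem gives $D^N\Rightarrow D$. \qed

\subsection{A Comment on the Entropy Method}\label{app:entropy}

The proof of \cite[Theorem 4.2]{TP} uses a function whose derivative in the
direction $u_k$ is $\log(y_k/y_{k-1})-\log\rho_k(y)$, with $\rho_k$ as in
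\eqref{eq:product}. The first term is the derivative of $\sum_ny_n\log y_n$. So
such a function can exist only if
\[
\frac{\partial\log\rho_k}{\partial u_j}
=-\frac1z+\frac{p\,g(k)\,\big(g(j)-g(j-1)\big)}{G\,\big((1-p)G+p\,g(k)\big)}
\]
is symmetric in $j$ and $k$. This is true for $p=0$. Now take $p>0$, $K\ge2$ and
$g(k)=e^{\theta k}$ with $\theta>0$. The numerator of the last fraction is
symmetric and positive, while its denominator is strictly increasing in $k$.
Hence no such function exists. The conclusion is the same if $g(k)$ is replaced
by $g(k-1)$ in $\rho_k$, which is the indexing used in \cite{TP}.

\end{document}
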